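\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Approximating the optimal explainable clustering for cut-based cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give approximation algorithms for clustering with axis-aligned decision trees whose guarantees are relative to the best such tree. Given $n$ points in $\mathbb{R}^d$ and any weighted graph or hypergraph on them, we build, in near-linear time per dimension, one decision tree with the following property: every explainable clustering is refined by a pruning of this tree that cuts at most $8d\log_2 n$ times as much weight. This yields $O(d\log n)$-approximations for the explainable versions of minimum $k$-cut, weighted correlation clustering and spacing with violations, although their price of explainability is infinite already in the plane. It also yields a $32d$-approximation for Dasgupta's cost and an $O(d\log k)$-approximation for the number of outliers needed to explain a given $k$-clustering, where the best known ratio was $k-1$. We show that any single tree must lose $\Omega(d+\log n)$, and that ratios polylogarithmic in both $n$ and $d$ are impossible for $k$-cut, correlation clustering and Dasgupta's cost unless $P=NP$.
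\end{abstract}

\section{Introduction}

When a clustering is used to make decisions about people, one should be able to say why a given person was placed in a given group. The model of Dasgupta, Frost, Moshkovitz and Rashtchian \cite{DFMR20} meets this need by requiring the groups to be the leaves of an axis-aligned decision tree. Membership in a group then amounts to a list of comparisons between features and thresholds.

Most guarantees in this model compare the tree with the best \emph{unrestricted} clustering. Such a guarantee can never be better than the price of explainability, the worst-case gap between the explainable and the unrestricted optima. For cost functions based on similarities between points this is a serious obstacle. Take the four points $(\pm1,0)$ and $(0,\pm1)$, and declare each one similar to its opposite. There is a $2$-clustering that separates no similar pair, but every explainable $2$-clustering separates at least one. The price is infinite.

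Laber \cite{Laber22} asked whether one can do better by comparing with the best \emph{explainable} clustering, and gave one case in which this succeeds: a greedy algorithm builds a single tree that contains, for every $k$, an explainable $k$-clustering of maximum spacing. The spacing, however, depends only on the closest separated pair, whereas most cost functions add up over all separated pairs. For these the greedy strategy fails even on the line. Take the points $0,1,\ldots,2k$, give weight $2$ to the pair $\{0,k\}$ and weight $1$ to the pairs $\{i,i+1\}$ with $i\ge k$. Repeatedly taking the cheapest cut pays $k-1$ to form $k$ groups, while $2$ is enough.

Here we show that Laber's theorem nevertheless has a counterpart for sums. There is a single tree, computable in polynomial time, that competes with all explainable clusterings at once within a factor $O(d\log n)$.

\subsection{Problem definition}

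Let $\X\subset\mathbb{R}^d$ be a set of $n\ge2$ points. Each internal node of a \emph{decision tree} holds a \emph{cut} $(i,\theta)$, which sends a point $\xvec$ to one child if $x_i\le\theta$ and to the other child otherwise. We identify a node with the set of points of $\X$ that reach it. A partition of $\X$ is \emph{explainable} if its groups are the non-empty leaves of a decision tree. A \emph{hierarchy} is a decision tree with exactly one point in each leaf. A \emph{pruning} of a hierarchy is obtained by turning some nodes into leaves, and we identify it with the partition that it induces. A partition $\Pa$ \emph{refines} $\Cl$ if each group of $\Pa$ lies inside a group of $\Cl$.

Similarities are described by a collection of non-empty subsets $e\subseteq\X$, called \emph{links}, with weights $w(e)\ge0$. The links need not bear any relation to the coordinates. We write $m=\sum_e|e|$. A partition $\Cl$ \emph{breaks} a link if the link meets two or more of its groups, and the \emph{broken weight} of $\Cl$ is
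$$w(\Cl)=\sum_{e \text{ broken by } \Cl} w(e).$$
We consider the following minimization problems, where $2\le k\le n$.

The \emph{$k$-cut} problem asks for an explainable partition with $k$ groups and minimum broken weight.

In the \emph{spacing with violations} problem we are given a distance function $dist$ on $\X$ and a value $r>0$. A point is a \emph{violator} if some point of another group is at distance less than $r$ from it. We seek an explainable partition with $k$ groups and the fewest violators. A partition has spacing at least $r$ exactly when it has no violator.

In \emph{correlation clustering} the links are pairs, and each pair of points also has a dissimilarity $w^-(\xvec,\yvec)\ge0$. We seek an explainable partition $\Cl$, with any number of groups, that minimizes
$$w(\Cl)+\sum_{C\in\Cl}\ \sum_{\{\xvec,\yvec\}\subseteq C}w^-(\xvec,\yvec).$$

For \emph{Dasgupta's cost} the links are again pairs. We seek a hierarchy $H$ that minimizes
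$$\sum_e w(e)\,size_H(e),$$
where $size_H(e)$ is the number of points in the lowest node of $H$ that contains $e$.

In \emph{clustering explanation} \cite{BFG21} we are given a partition $(C_1,\ldots,C_k)$ of $\X$. We seek a smallest set $Z$ of outliers such that the non-empty sets $C_i\setminus Z$ form an explainable partition of $\X\setminus Z$.

In \emph{mistake minimization} we are given $k$ distinct centers, and each $\xvec\in\X$ is assigned to a nearest center $\mu(\xvec)$. We seek a decision tree with exactly one center in each leaf and the fewest \emph{mistakes}, that is, points $\xvec$ that do not reach the leaf of $\mu(\xvec)$. The algorithm of \cite{DFMR20} minimizes this quantity greedily, one node at a time.

All approximation ratios are relative to the optimal explainable solution, and all logarithms are in base $2$.

\subsection{Our contributions}

In Section \ref{sec:alg} we prove our main result. With $O(d(n+m)\log^2 n)$ operations we build a hierarchy $H$ such that every explainable partition $\Cl$ is refined by a pruning $\Pa$ of $H$ with
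$$w(\Pa)\le 8d\lfloor\log n\rfloor\cdot w(\Cl).$$
The hierarchy depends only on the points and the links. A search over all decision trees can therefore be replaced by a dynamic program on one fixed tree.

The difficulty is that the cost of a cut depends on the cuts above it, so that an expensive cut may be worth making because of the cheap cuts it unlocks. We first simulate a process in which all cuts are worked on in parallel, each taking time equal to its cost. The duration of this process is a lower bound for every tree. We then replay the process with only some of its cuts, each moved back to the moment at which work on it began. Since parallel halfspaces are nested, it is enough to work on one cut per direction at any time, and the replay costs at most $2d$ times the duration.

In Section \ref{sec:apps} we derive $O(d\log n)$-approximations for $k$-cut, spacing with violations and correlation clustering. The case of zero violators recovers the polynomial time solvability of maximum spacing \cite{Laber22}. For Dasgupta's cost the logarithm disappears and the ratio is $32d$. For clustering explanation and mistake minimization the ratio is $O(d\log k)$.

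The last result also gives a positive answer to Laber's question in a restricted case of $k$-means. If the distances between the given centers are within a constant factor of each other, we obtain an $O(d\log k)$-approximation to the best tree with one center per leaf. This case includes instances with $d=O(\log k)$ whose price of explainability is $\Omega(k)$ \cite{EMN22}. We make no claim about $k$-means with freely chosen centers.

In Section \ref{sec:hard} we show that no single hierarchy can guarantee a factor $o(d+\log n)$. The main result is thus tight up to a constant in every fixed dimension, and up to $O(\log n)$ in general. We also give a reduction from monotone circuits which rules out ratios polylogarithmic in $n$ and $d$ for $k$-cut, correlation clustering and Dasgupta's cost.

\subsection{Related work}

The price of explainability was introduced in \cite{DFMR20} and studied in, among others, \cite{LM21,MS21,EMN22,GPSY23}. Gupta et al.\ \cite{GPSY23} showed that it is $(1+o(1))\ln k$ for $k$-medians and $O(k\log\log k)$ for $k$-means. For the spacing it is $\Theta(n-k)$ \cite{LM21}. Argov and Wagner \cite{AW25} build explainable clusterings from a graph on the points by means of spectral partitioning.

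Much less is known about approximating the best explainable clustering. Laber \cite{Laber22} proved APX-hardness for $k$-means, $k$-medians and $k$-centers, and Gupta et al.\ \cite{GPSY23} raised the first two bounds to $\Omega(\log k)$. Bandyapadhyay et al.\ \cite{BFG21} solve $k$-means and $k$-medians exactly by dynamic programming over boxes. That method also applies to the broken weight, but it takes $n^{2d}$ time, up to polynomial factors. The same paper introduced clustering explanation and gave a $(k-1)$-approximation for it. Our ratio is better whenever $d=o(k/\log k)$. For the explainable versions of $k$-cut, correlation clustering and Dasgupta's cost we are not aware of earlier approximation guarantees.

Without the decision tree constraint, classical results give a $2$-approximation for $k$-cut in graphs \cite{SV95}, an $O(\log n)$-approximation for weighted correlation clustering \cite{DEFI06} and an $O(\sqrt{\log n})$-approximation for Dasgupta's cost \cite{Das16,CC17}. Our main statement is in the spirit of R\"acke's decompositions \cite{Rac02}, in which one tree approximates all the cuts of a graph.

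Several ingredients of our proofs come from earlier work. The observation that a cut of the optimal tree can be reused, at no greater cost, inside a subset of its node underlies the greedy algorithms of \cite{Laber22,BFG21}. Makarychev and Shan \cite{MS21,MS22} build trees by peeling off parts that hold at most half of the centers and then recursing. Our parallel process is an earliest-completion-time computation in the style of Knuth's generalization of Dijkstra's algorithm \cite{Knu77}. The analysis for Dasgupta's cost uses a charging argument similar to that of \cite{CC17}, and Goldwasser and Motwani \cite{GM97} encoded AND/OR constraints by geometric blocking in a different setting.

\section{A polynomial time algorithm for the broken weight}
\label{sec:alg}

\subsection{Background}

A \emph{halfspace} is a set of the form $\{\xvec: x_i\le\theta\}$ or $\{\xvec:x_i>\theta\}$. Its \emph{direction} consists of the coordinate $i$ and the type of inequality. There are $2d$ directions, and any two halfspaces with the same direction are nested.

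For $R\subseteq\X$ and a halfspace $h$, let $c(R,h)$ be the total weight of the links that are contained in $R$ and have points both inside and outside $h$. The \emph{cost} of an internal node $R$ of a decision tree is $c(R,h)$, where $h$ is either side of its cut. For $A\subseteq\X$, let $w_A(\Cl)$ be the total weight of the links contained in $A$ that are broken by $\Cl$. The next fact is immediate from the definitions.

\begin{fact}\label{fact:basic}
(i) If $R'\subseteq R$ then $c(R',h)\le c(R,h)$.
(ii) The broken weight of the partition induced by a decision tree is the sum of the costs of its internal nodes.
(iii) If $A_1,\ldots,A_p$ are disjoint subsets of $A$ then $\sum_i w_{A_i}(\Cl)\le w_A(\Cl)$.
\end{fact}

Each point has a positive \emph{mass}, and $\lambda(S)$ denotes the total mass of a set $S$. All masses are $1$ in our applications, except in Sections \ref{sec:explanation} and \ref{sec:mistakes}.

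\subsection{Peeling a set of points}

Fix $A\subseteq\X$ with $|A|\ge2$. A halfspace $h$ is \emph{light} if $\lambda(A\cap h)\le\lambda(A)/2$, so every cut has a light side. A set $R\subseteq A$ is \emph{small} if $\lambda(R)\le\lambda(A)/2$ or $|R|\le1$. Note that $A$ is not small. A set that is not small is contained in no light halfspace, and it meets some light halfspace, because there is a cut that separates two of its points.

The procedure {\tt Peel} (Algorithm \ref{alg:peel}) removes light halfspaces from $A$ until what remains, the \emph{core}, is small. Its first phase is only a simulation. One may think that work on $h_j$ starts at time $t_{s_j}$, when the remaining set is $R_{s_j}$, and ends at time $t_j$.

\begin{algorithm}[H]
\caption{{\tt Peel}($A$: set of points)}
\label{alg:peel}
\begin{enumerate}
\item \emph{Simulation.} Set $R_0=A$ and $t_0=0$. For $j=1,2,\ldots$, as long as $R_{j-1}$ is not small, perform \emph{step} $j$: choose a light halfspace $h_j$ that meets $R_{j-1}$ and an index $s_j\in\{0,\ldots,j-1\}$ so as to minimize
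$$t_j=t_{s_j}+c(R_{s_j},h_j),$$
and set $R_j=R_{j-1}\setminus h_j$. Let $q$ be the last step.
\item \emph{Blocks.} Divide the steps $1,\ldots,q$ into consecutive blocks. A block that starts at step $a$ ends at the last step $b$ with $t_b\le 2t_a$.
\item \emph{Selection.} Scan each block from its last step to its first. Select step $j$ unless some selected step $i>j$ of the same block has $s_i<j$ and has $h_i$ in the same direction as $h_j$.
\item \emph{Replay.} Start with the core $Q=A$. Go through the blocks in order and, within a block, through the selected steps $j$ in non-decreasing order of $s_j$. If $h_j$ meets $Q$, split off the \emph{piece} $Q\cap h_j$, at cost $c(Q,h_j)$, and set $Q\gets Q\setminus h_j$. Stop as soon as $Q$ is small.
\end{enumerate}
\end{algorithm}

Each step removes a point and leaves a non-empty set, so $q<|A|$. Only $O(d|A|)$ halfspaces need to be examined, since a halfspace matters only through its intersection with $A$.

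\begin{fact}\label{fact:sim}
(i) $t_0\le t_1\le\cdots\le t_q$.
(ii) If $j<i$ and $h_j,h_i$ have the same direction then $h_j\subseteq h_i$.
\end{fact}
\begin{proof}
If $s_{j+1}=j$ then clearly $t_{j+1}\ge t_j$. Otherwise the pair $(h_{j+1},s_{j+1})$ was already a candidate at step $j$, and again $t_j\le t_{j+1}$. For (ii), $h_i$ meets $R_{i-1}$, which is disjoint from $h_j$. Hence $h_i\not\subseteq h_j$, and the two halfspaces are nested.
\end{proof}

We first show that the simulation keeps ahead of every decision tree.

\begin{lemma}\label{lem:lower}
For every explainable partition $\Cl$ of $\X$ there is an index $j\in\{0,\ldots,q\}$ such that $t_j\le w_A(\Cl)$ and $R_j$ is either small or contained in a group of $\Cl$.
\end{lemma}
\begin{proof}
Walk down a decision tree for $\Cl$, starting at the root. At each internal node discard a light side of its cut and move to the child on the other side. Let $g_1,\ldots,g_p$ be the discarded halfspaces, and put $S_0=A$ and $S_i=S_{i-1}\setminus g_i$. The set $S_p$ lies in one leaf. Let
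$$\beta_i=\sum_{l=1}^{i}c(S_{l-1},g_l).$$
A link counted in the $l$-th term is contained in $A$ and broken by $\Cl$. It is not contained in $S_l$, so it is not counted again. Thus $\beta_p\le w_A(\Cl)$.

Let $j(i)$ be the first index $j$ such that $R_j\subseteq S_i$ or $j=q$. Then $0=j(0)\le j(1)\le\cdots\le j(p)$. We show by induction that $t_{j(i)}\le\beta_i$, which proves the lemma with $j=j(p)$.

The claim is clear for $i=0$, and the inductive step is clear if $j(i)=j(i-1)$. Otherwise write $s=j(i-1)$ and $j=j(i)$, so that $s<j\le q$. Since $s<q$ we have $R_{j-1}\subseteq R_s\subseteq S_{i-1}$. By the minimality of $j$ the set $R_{j-1}$ is not contained in $S_i$, so it meets $g_i$. Therefore $(g_i,s)$ was a candidate at step $j$, and Fact \ref{fact:basic}(i) gives
$$t_j\le t_s+c(R_s,g_i)\le\beta_{i-1}+c(S_{i-1},g_i)=\beta_i .$$
\end{proof}

Making all the cuts of the simulation may cost much more than $t_q$, because their working intervals overlap. The next lemma shows that the selected ones achieve as much and overlap little.

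\begin{lemma}\label{lem:replay}
Suppose that the replay starts a block $\{a,\ldots,b\}$ with $Q\subseteq R_{a-1}$. Then it pays at most $2d\,t_b$ during this block, and afterwards $Q$ is small or $Q\subseteq R_b$.
\end{lemma}
\begin{proof}
We first observe that for every step $j$ of the block
\begin{equation}\label{eq:cover}
\text{some selected step $i$ of the block has $s_i<j$ and $h_j\subseteq h_i$.}
\end{equation}
If $j$ is selected we take $i=j$. Otherwise we take a step $i$ that prevented its selection and use Fact \ref{fact:sim}(ii). By (\ref{eq:cover}), if the replay handles all selected steps of the block then $Q$ avoids $h_a,\ldots,h_b$, and so $Q\subseteq R_b$. If it stops earlier then $Q$ is small.

Now consider the moment at which the replay reaches a selected step $l$. We claim that $Q\subseteq R_{s_l}$. As $Q\subseteq R_{a-1}$, it suffices to show that $Q$ avoids $h_j$ whenever $a\le j\le s_l$. For such a $j$, the step $i$ given by (\ref{eq:cover}) has $s_i<j\le s_l$. It was therefore handled before $l$, and $Q$ avoids $h_i\supseteq h_j$. This proves the claim, and it follows that the cost paid for $l$ is at most
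$$c(R_{s_l},h_l)=t_l-t_{s_l}.$$

Finally, let $l_1<l_2<\cdots<l_p$ be the selected steps of the block that have a given direction. The selection rule gives $l_i\le s_{l_{i+1}}$, and hence $t_{l_i}\le t_{s_{l_{i+1}}}$ by Fact \ref{fact:sim}(i). The intervals $[t_{s_{l_i}},t_{l_i}]$ thus lie in $[0,t_b]$ and have disjoint interiors. So each of the $2d$ directions costs at most $t_b$.
\end{proof}

By induction, the hypothesis of Lemma \ref{lem:replay} holds for every block that the replay starts. Since $R_q$ is small, the replay ends with a small core. Hence {\tt Peel} partitions $A$ into at least two non-empty small sets, namely the pieces and the final core.

\begin{prop}\label{prop:peel}
Let $\Cl$ be an explainable partition of $\X$. Up to the first moment at which its core is small or contained in a group of $\Cl$, the replay of {\tt Peel}$(A)$ pays at most $8d\cdot w_A(\Cl)$.
\end{prop}
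\begin{proof}
Let $j$ be given by Lemma \ref{lem:lower}. If $j=0$ nothing has been paid. Otherwise let $j$ belong to the $p$-th block, and let $a_1,\ldots,a_p$ be the first steps of the first $p$ blocks. By Lemma \ref{lem:replay}, the moment in question arrives no later than the end of block $p$, when the core is small or contained in $R_j$. The last step $b$ of block $i$ has $t_b\le2t_{a_i}$, and $t_{a_{i+1}}>2t_{a_i}$. The amount paid is therefore at most
$$2d\sum_{i=1}^p 2t_{a_i}\le 8d\,t_{a_p}\le 8d\,t_j\le 8d\cdot w_A(\Cl).$$
\end{proof}

\subsection{Building the hierarchy}

The algorithm {\tt LinkTree} applies {\tt Peel} recursively.

\begin{algorithm}[H]
\caption{{\tt LinkTree}($A$: set of points)}
\begin{enumerate}
\item If $|A|=1$, return a leaf.
\item Run {\tt Peel}$(A)$ and create a path with one internal node for each split of the replay.
\item Attach {\tt LinkTree}$(A')$ in the place of $A'$, for each piece $A'$ and for the final core $A'$.
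\end{enumerate}
\end{algorithm}

From now on $H$ is the hierarchy {\tt LinkTree}$(\X)$. The sets on which {\tt LinkTree} is called are the \emph{cells} of $H$. There are fewer than $2n$ cells, so the algorithm runs in polynomial time for any choice of masses.

\begin{lemma}\label{lem:levels}
For every explainable partition $\Cl$ and every integer $\ell\ge0$, there is a pruning $\Pa$ of $H$ with $w(\Pa)\le 8d\ell\cdot w(\Cl)$ in which each group is contained in a group of $\Cl$ or has mass at most $\lambda(\X)/2^\ell$.
\end{lemma}
\begin{proof}
We show by induction on $\ell$ that the subtree at any cell $A$ has a pruning of total cost at most $8d\ell\cdot w_A(\Cl)$ in which each leaf is contained in a group of $\Cl$ or has mass at most $\lambda(A)/2^\ell$. If $\ell=0$ or $|A|=1$ we make $A$ a leaf.

Otherwise we keep the splits of {\tt Peel}$(A)$ up to the moment described in Proposition \ref{prop:peel}. They cost at most $8d\cdot w_A(\Cl)$. If the core at that moment is not small, it is contained in a group of $\Cl$ and we make it a leaf. If it is small, it is the final core and hence a cell. We apply the induction hypothesis, with $\ell-1$, to the cells created so far. They are disjoint, so by Fact \ref{fact:basic}(iii) this adds at most $8d(\ell-1)\cdot w_A(\Cl)$ to the cost. Each of them is a single point or has mass at most $\lambda(A)/2$, which gives the required property of the leaves.
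\end{proof}

\begin{thm}\label{thm:main}
With unit masses, {\tt LinkTree} builds a hierarchy $H$ such that every explainable partition $\Cl$ of $\X$ is refined by a pruning $\Pa$ of $H$ with
$$w(\Pa)\le 8d\lfloor\log n\rfloor\cdot w(\Cl).$$
It can be implemented with $O(d(n+m)\log^2n)$ arithmetic operations and comparisons.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:levels} with $\ell=\lfloor\log n\rfloor$. A group of mass at most $n/2^\ell<2$ is a single point, so $\Pa$ refines $\Cl$.

We turn to the running time. The recursion has depth at most $\log n$, and cells of the same depth are disjoint. It thus suffices to run {\tt Peel}$(A)$ with $O(d(|A|+m_A)\log n)$ operations, where $m_A$ is the total size of the links contained in $A$. After $A$ has been sorted along each coordinate, phases 2--4 need only scans and a sort by $s_j$.

For the simulation, fix a direction. The distinct non-empty sets $A\cap h$, with $h$ light and in that direction, form a chain. The members of the chain that split a given link form an interval, and those that meet $R_j$ form a suffix. We keep an array, indexed by the chain, whose entries after step $j$ are $t_j+c(R_j,h)$. Step $j$ updates it by adding $t_j-t_{j-1}$ to all entries and then subtracting $w(e)$ on the interval of each link $e$ contained in $R_{j-1}$ but not in $R_j$. The values held in the middle of this update are no smaller than those at its end. The next step therefore needs the smallest value ever held by an entry of the current suffix, together with its position and the step at which it was held.

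A standard segment tree with lazy updates supports these operations in $O(\log n)$ time. Each node stores the current minimum and the all-time minimum of its range, with their positions and steps. A pending sequence of additions is summarized by its sum $\sigma$ and its least prefix sum $\pi$, together with the step attaining the latter. Two consecutive summaries combine into $(\sigma_1+\sigma_2,\min\{\pi_1,\sigma_1+\pi_2\})$. Each direction needs $O(|A|+m_A)$ updates and queries, as required.
\end{proof}

\section{Approximation of cut-based cost functions}
\label{sec:apps}

Each algorithm of this section builds $H$ for suitable links and masses. Except for Dasgupta's cost, it then selects a pruning of $H$ by dynamic programming. For an internal node $\nu$ of $H$ we write $c(\nu)$ for its cost and $\nu_1,\nu_2$ for its children.

\subsection{The $k$-cut and spacing cost functions}

\begin{thm}\label{thm:kcut}
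The explainable $k$-cut and spacing with violations problems admit polynomial time $8d\lfloor\log n\rfloor$-approximations.
\end{thm}
\begin{proof}
Let $\Cl^*$ be an optimal solution for $k$-cut. The pruning given by Theorem \ref{thm:main} refines $\Cl^*$, so it has at least $k$ leaves. Merging sibling leaves until exactly $k$ remain does not increase its broken weight. It thus suffices to find the cheapest pruning with $k$ leaves. Let $f(\nu,i)$ be the least cost of a pruning with $i$ leaves of the subtree at $\nu$, or $\infty$ if there is none. Then $f(\nu,1)=0$ and, for internal $\nu$ and $i\ge2$,
$$f(\nu,i)=c(\nu)+\min_{0<a<i}\{f(\nu_1,a)+f(\nu_2,i-a)\}.$$

For the spacing, create for each point $\xvec$ a link $\{\xvec\}\cup\{\yvec: dist(\xvec,\yvec)<r\}$ of weight $1$. This link is broken exactly when $\xvec$ is a violator, so the problem is a special case of $k$-cut.
\end{proof}

By trying every pairwise distance as $r$, we can match the largest $r$ that an explainable $k$-clustering attains with at most $z$ violators, while having at most $8d\lfloor\log n\rfloor z$ violators. For $z=0$ this is an explainable clustering of maximum spacing.

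\subsection{The correlation clustering cost function}

\begin{thm}\label{thm:cc}
Explainable correlation clustering, with arbitrary non-negative weights, admits a polynomial time $8d\lfloor\log n\rfloor$-approximation.
\end{thm}
\begin{proof}
Let $\phi(S)$ be the total dissimilarity of the pairs inside $S$. The sum of $\phi$ over the groups of a partition does not increase under refinement. Hence the pruning that Theorem \ref{thm:main} gives for an optimal solution is within the stated ratio. The best pruning is found by the recurrence $f(\nu)=\min\{\phi(\nu),\,c(\nu)+f(\nu_1)+f(\nu_2)\}$, with $f=\phi$ at the leaves of $H$.
\end{proof}

The proof applies to any efficiently computable penalty $\phi\ge0$ that satisfies $\phi(S)+\phi(T)\le\phi(S\cup T)$ for disjoint $S$ and $T$. Infinite values are allowed. The same hierarchy therefore handles cannot-link constraints and upper bounds on the size or the diameter of the groups.

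\subsection{Dasgupta's cost function}

\begin{thm}\label{thm:das}
With unit masses, $H$ is a $32d$-approximation for Dasgupta's cost.
\end{thm}
\begin{proof}
Let $H^*$ be an optimal hierarchy and let $A$ be a cell of $H$ with $|A|\ge2$. The maximal nodes of $H^*$ with at most $|A|/2$ points form an explainable partition $\Cl_A$. It breaks a link $e$ exactly when $size_{H^*}(e)>|A|/2$. A subset of $A$ that lies in a group of $\Cl_A$ is small, so Proposition \ref{prop:peel} bounds the cost of \emph{all} the splits of {\tt Peel}$(A)$ by $8d\cdot w_A(\Cl_A)$.

Each link $e$ is broken by a split of {\tt Peel}$(A)$ for exactly one cell $A\supseteq e$, and then $size_H(e)\le|A|$. The cost of $H$ is thus at most
$$8d\sum_A|A|\,w_A(\Cl_A)=8d\sum_e w(e)\sum_{\substack{A\supseteq e\\ |A|<2\,size_{H^*}(e)}}|A|.$$
The cells that contain $e$ form a chain in which each has at most half the size of the previous one. The inner sum is therefore less than $4\,size_{H^*}(e)$.
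\end{proof}

\subsection{The clustering explanation cost function}
\label{sec:explanation}

To \emph{delete} a leaf of a decision tree means to replace its parent with its sibling. A point that did not reach the deleted leaf still reaches the same leaf as before.

\begin{thm}\label{thm:ce}
Clustering explanation admits a polynomial time approximation with ratio $32d(\lceil\log k\rceil+1)+1$.
\end{thm}
\begin{proof}
Give mass $1/|C_i|$ to each point of $C_i$, and make each pair of points of $C_i$ a link of weight $1/|C_i|$. For a set $G\subseteq\X$, let $val(G)$ be the largest value of $|G\cap C_i|$ over the indices $i$ with $|G\cap C_i|>|C_i|/2$, or $0$ if there is no such index.

We find a pruning of $H$ that maximizes the sum of $val$ over its leaves, using $f(\nu)=\max\{val(\nu),f(\nu_1)+f(\nu_2)\}$. In each leaf $G$ with $val(G)>0$ we keep a set $G\cap C_i$ that attains the maximum in the definition of $val(G)$. All other points are outliers. Points of $C_i$ are kept in at most one leaf, so this is a feasible solution. Deleting the leaves without kept points gives a tree with at most $k$ leaves that explains it.

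Let $Z^*$ be an optimal set of outliers, and let $\Cl^*$ be the partition of the whole of $\X$ induced by its tree. Each link broken by $\Cl^*$ has an endpoint in $Z^*$, and the links at any point have total weight less than $1$. So $w(\Cl^*)\le|Z^*|$. The total mass is $k$. With $\ell=\lceil\log k\rceil+1$, Lemma \ref{lem:levels} gives a pruning $\Pa$ with $w(\Pa)\le8d\ell|Z^*|$ in which each group of mass more than $1/2$ lies in a group of $\Cl^*$.

Call a point of $C_i$ \emph{stray} if its group in $\Pa$ contains at most half of $C_i$. The broken links at a stray point have total weight at least $1/2$, and each link has two endpoints. Hence there are at most $4w(\Pa)$ stray points. A group $G$ of $\Pa$ with a non-stray point has mass more than $1/2$, so all points of $G\setminus Z^*$ come from one $C_i$. Consequently $val(G)$ is at least the number of non-stray points of $G\setminus Z^*$. Summing over $G$, the number of outliers of our solution is at most
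$$4w(\Pa)+|Z^*|\le(32d\ell+1)|Z^*|.$$
\end{proof}

\subsection{The mistakes and $k$-means cost functions}
\label{sec:mistakes}

\begin{thm}\label{thm:mistakes}
Mistake minimization admits a polynomial time $8d\lceil\log k\rceil$-approximation.
\end{thm}
\begin{proof}
Add the centers to the point set. Give mass $1$ to each center and mass $1/n$ to every other point, so that the total mass is at most $k+1$. For each $\xvec\in\X$ create a link $\{\xvec,\mu(\xvec)\}$ of weight $1$. The broken weight of a tree is then its number of mistakes.

Apply Lemma \ref{lem:levels} to an optimal tree with $\ell=\lceil\log k\rceil$. A group of mass at most $(k+1)/2^\ell<2$ has at most one center. Hence some pruning has at most one center per leaf and is within the stated ratio. We find the cheapest such pruning as in Theorem \ref{thm:cc}, with $\phi(S)=\infty$ if $S$ has two or more centers and $\phi(S)=0$ otherwise. Finally we delete the leaves that have no center, which creates no new mistakes.
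\end{proof}

For a tree $T$ with one center per leaf, let $T(\xvec)$ be the center in the leaf of $\xvec$, and let $cost(T)=\sum_{\xvec\in\X}\|\xvec-T(\xvec)\|_2^2$ be its $k$-means cost.

\begin{cor}
Suppose that all Euclidean distances between the given centers lie in $[\Delta,\kappa\Delta]$. Then the tree $T$ of Theorem \ref{thm:mistakes} satisfies
$$cost(T)\le(2+64\kappa^2d\lceil\log k\rceil)\cdot cost(T^*)$$
for every tree $T^*$ with one center per leaf.
\end{cor}
\begin{proof}
Let $M$ and $M^*$ be the numbers of mistakes of $T$ and $T^*$, and let $B=\sum_{\xvec}\|\xvec-\mu(\xvec)\|_2^2$. Every center other than $\mu(\xvec)$ is at distance at least $\Delta/2$ from $\xvec$, so $cost(T^*)\ge\max\{B,M^*\Delta^2/4\}$. By the triangle inequality, $cost(T)\le2B+2\kappa^2\Delta^2M$. It remains to use $M\le8d\lceil\log k\rceil M^*$.
\end{proof}

\section{Hardness of cut-based cost functions}
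\label{sec:hard}

\subsection{Limits of a single hierarchy}

We first show that neither the dependence on $d$ nor the dependence on $\log n$ can be removed from Theorem \ref{thm:main}, whatever the running time.

\begin{thm}
For all $d,s\ge1$ there is an instance with $n=2ds+1$ points in $\mathbb{R}^d$ with the following property. For every hierarchy there is an explainable partition $\Cl$ with $w(\Cl)=1$ such that each pruning that refines $\Cl$ has broken weight at least $2d-1+\log(s+1)$.
\end{thm}
\begin{proof}
Take the origin and the points at distances $1,\ldots,s$ from it on each of the $2d$ half-axes. Join consecutive points by links of weight $1$. This gives a tree with $2d$ arms in which every cut crosses at most one link. Hence every node of a hierarchy is a connected set, and every internal node breaks exactly one link.

Follow the nodes that contain the origin, and consider the arm that is the last to have one of its links broken. Let this first happen at node $\nu$. Then $\nu$ has at least $2d-1$ proper ancestors, and the $s$ links of the arm are broken at $s$ distinct nodes of the binary subtree at $\nu$. So for one of these links, say $e$, the path from $\nu$ to the node that breaks it has at least $\log(s+1)$ nodes. Let $\Cl$ be the partition made by a single cut across $e$. A pruning that refines $\Cl$ must split the node that breaks $e$ and all its ancestors.
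\end{proof}

\subsection{Hardness of $k$-cut, correlation clustering and Dasgupta's cost}

In the {\sc MMSA} problem we are given a circuit of AND and OR gates, without negations or constants, and we seek a satisfying assignment with the fewest true variables. The \emph{nodes} of the circuit are its variables and gates, and its size $N$ is the number of nodes plus the number of wires.

\begin{fact}[\cite{DS04}]\label{fact:ds}
For every $\epsilon>0$, it is NP-hard to approximate {\sc MMSA} within a factor $2^{\log^{1-\epsilon}N}$.
\end{fact}

\begin{thm}\label{thm:hard}
Suppose that explainable $k$-cut, correlation clustering or Dasgupta's cost has a polynomial time $\rho(d,n)$-approximation, with $\rho$ non-decreasing. Then {\sc MMSA} has a polynomial time $3\rho(N+1,O(N^3))$-approximation. In particular, unless $P=NP$, none of these problems has a polynomial time $2^{\log^{1-\epsilon}(dn)}$-approximation for any $\epsilon>0$.
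\end{thm}
\begin{proof}
Let the circuit have $V$ nodes, and assume that its output is a gate. A \emph{rule} is a pair $(B,g)$, where either $g$ is an AND gate and $B$ is its set of inputs, or $g$ is an OR gate and $B$ consists of one of its inputs. We use one coordinate per rule, one per node and one \emph{extra} coordinate, so $d\le N+1$. Put $M=V+1$ and $K=VM(2V+1)$.

For each node $u$ we define two points. The point $\pvec_u$ is $1$ on the rules of the form $(B,u)$ and $0$ elsewhere; for a variable it is the origin. The point $\qvec_u$ is obtained from $\pvec_u$ by setting to $1$ the coordinate of $u$ and those of the rules $(B,g)$ with $u\in B$. If $u$ is the output gate, we also set the extra coordinate of $\qvec_u$ to $K$. The \emph{link of $u$} is $\{\pvec_u,\qvec_u\}$, with weight $1$ for a variable and $M$ for a gate. Finally, let $Y=\{\yvec_0,\ldots,\yvec_K\}$, where $\yvec_i$ is $i$ on the extra coordinate and $0$ elsewhere. At most $2V$ points lie outside $Y$, so $n\le2K=O(N^3)$.

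\medskip
\emph{From an assignment to a tree.} Take a satisfying assignment with $s$ true variables, and note that $s\ge1$. We repeatedly split the leaf that contains the origin. First, for each true variable $u$, a cut on the coordinate of $u$ splits off $\qvec_u$ at cost $1$. Next we go through the true gates $g$ in topological order and cut on a rule $(B,g)$ in which all of $B$ is true. The points $\qvec_u$ with $u\in B$ are already gone, so this splits off $\{\pvec_g,\qvec_g\}$ at no cost. Once the output gate is gone, we isolate $\yvec_K,\ldots,\yvec_1$ at no cost. The resulting tree $T$ has broken weight $s$ and at least $K+1$ leaves, each with at most $2V+1$ points.

\medskip
\emph{From a tree to an assignment.} Take a tree that separates two points of $Y$. Its nodes that contain all of $Y$ form a path from the root. Let $z$ be their total cost. We find a satisfying assignment with at most $z$ true variables. If $z\ge M$ we set all variables to true. Otherwise no link of a gate is broken on the path, and we set to true the variables whose links are broken on it.

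We claim that $u$ is true whenever a cut of the path separates some point of its link from the origin. For variables this holds by definition. For gates we use induction along the path. Consider the first such cut for a gate $g$. It does not break the link of $g$, so it separates $\pvec_g$ from the origin. It is therefore a cut on a rule $(B,g)$ with threshold in $[0,1)$, and it separates $\qvec_u$ from both $\pvec_u$ and the origin for every $u\in B$. Thus the variables in $B$ are true. The links of the gates in $B$ are not broken here, so they left the path earlier, and these gates are true by induction. Hence $g$ is true.

The last cut of the path is on the extra coordinate and has threshold in $[0,K)$. For the output gate $u$, it separates $\qvec_u$ from both $\pvec_u$ and the origin. So the link of $u$ left the path earlier, and the circuit is satisfied.

\medskip
\emph{The three problems.} For $k$-cut take $k=2V+2$. Every partition with $k$ groups separates two points of $Y$, and merging sibling leaves of $T$ gives a solution of cost at most $s$. For correlation clustering give dissimilarity $M$ to $\{\yvec_0,\yvec_1\}$ and $0$ to all other pairs. Then $T$ costs $s$, and a solution either splits $Y$ or costs at least $M$. In both cases a solution of cost $z$ yields a satisfying assignment with at most $z$ true variables.

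For Dasgupta's cost, any hierarchy that extends $T$ costs at most $sn+VM(2V+1)\le3Ks$. Conversely, a hierarchy whose nodes containing $Y$ have total cost $z$ has Dasgupta's cost at least $Kz$. This proves the first statement, and the second follows from Fact \ref{fact:ds}.
\end{proof}

Under a conjecture on planted dense subgraphs, {\sc MMSA} is hard to approximate within a fixed power of $N$ \cite{CNW16}. In that case a ratio that is polylogarithmic in $n$ must be at least polynomial in $d$. Moreover, a ratio $d^{1-\epsilon}\,\mathrm{polylog}\,n$ for one of the three problems would give an $N^{1-\Omega(\epsilon)}$-approximation for {\sc MMSA}. To our knowledge, such a ratio has been obtained only for circuits of bounded depth \cite{CMV23}.

\section{Conclusions}

We have shown that one efficiently computable hierarchy competes, within a factor $O(d\log n)$, with every explainable clustering of a weighted hypergraph. As a consequence, the best explainable clustering can be approximated for several standard cost functions, including some for which a comparison with the unrestricted optimum gives no information.

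The analysis of the approximation factor uses the geometry only through the fact that the sides of the cuts can be arranged in $2d$ chains. It applies to any explicitly given family of cuts that separates all pairs of points, with $2d$ replaced by the number of chains needed to cover the sides. An example is the family of thresholds on a fixed list of derived features.

Two questions remain open. The best factor that a single hierarchy can achieve lies between $\Omega(d+\log n)$ and $O(d\log n)$, and we do not know where. We also do not know whether $k$-cut, correlation clustering or clustering explanation admit a ratio that depends on $d$ alone, as Dasgupta's cost does.

\end{document}
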